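\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathbb M}
\newcommand{\U}{\mathbb U}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\emb}{emb}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}

\title[Adjoint variables for Hamiltonian maximization]{The least number of adjoint variables for discrete time Hamiltonian maximization on compact manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{optimal control, Pontryagin maximum principle, smooth manifolds, lower bounds}

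\begin{document}

\begin{abstract}
We study how many adjoint variables are needed to obtain true Hamiltonian maximization, without convexity, in discrete time optimal control on a connected $n$-dimensional manifold $\M$. The Hamiltonians are linear in the adjoint variables. They are built from a single $C^1$ map $\M\to\R^N$, which must serve all problems with compact control sets and no other constraints. We prove that: a) for $C^1$ data no finite $N$ suffices; b) for $C^{1,\alpha}$ data with $0<\alpha<1$ and compact $\M$, the least $N$ is $\max\{\lfloor n/\alpha\rfloor+2,\ \emb(\M)+1\}$, where $\emb(\M)$ is the Euclidean embedding dimension; c) on every $\M$, the Whitney dimension $N=2n+1$ suffices if and only if $\alpha>1/2$. The same maps work under state and frequency constraints if the control sets are compact and convex and the control enters the dynamics injectively and with injective derivative.
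\end{abstract}

\maketitle

\section{Introduction}

In continuous time, the Pontryagin maximum principle (PMP) says that an optimal control maximizes a Hamiltonian over all admissible actions. In discrete time only a variational inequality survives in general. Maximization returns under convexity hypotheses \cite{Hal,Tam}, and under suitable assumptions it holds approximately for fine discretizations \cite{MS}. It can also be restored by letting the Hamiltonian depend nonlinearly on the next state; see the survey \cite{NRV}.

On a manifold, even the choice of a Hamiltonian is unclear. Assif, Chatterjee and Banavar \cite{ACB} prove a PMP for $C^1$ problems on an $n$-dimensional manifold $\M$, with state, control and frequency constraints, by embedding $\M$ in $\R^{2n+1}$. They note two things that their theorem lacks \cite[Remarks 4.1 and 4.2]{ACB}. It has no Hamiltonian, because a covector cannot be paired with a point of $\M$, and it has no true maximization condition.

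Their embedding suggests a remedy for both. A map $i:\M\to\R^N$ pairs a vector $p$ of $N$ adjoint variables with a point $x$ through $\ip{p}{i(x)}$, and every pairing that is linear in $p$ has this form. If $i(\M)$ is suitably curved, then the components of $p$ normal to it can take the place of convexity.

In this article we determine how far this remedy goes. As in \cite{ACB}, the map $i$ is chosen independently of the problem. We require it to be of class $C^1$ and to yield Hamiltonian maximization for every problem of a given smoothness that has compact control sets and no other constraints. For connected $\M$ we prove the following.
\begin{enumerate}[label=(\Roman*),leftmargin=*]
\item For $C^1$ data, which is the hypothesis of \cite{ACB}, no finite $N$ suffices.
\item For $C^{1,\alpha}$ data with $0<\alpha<1$ and compact $\M$, the least $N$ equals
\[
\max\bigl\{\lfloor n/\alpha\rfloor+2,\ \emb(\M)+1\bigr\},
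\]
where $\emb(\M)$ is the least dimension of a Euclidean space in which $\M$ embeds.
\item Whether or not $\M$ is compact, the dimension $2n+1$ used in \cite{ACB} suffices for $C^{1,\alpha}$ data if and only if $\alpha>1/2$.
\end{enumerate}
The same maps handle state and frequency constraints when the control sets are compact and convex and the control enters injectively and with injective derivative. The proof has four ingredients:
\begin{enumerate}[label=(Step \arabic*),leftmargin=*]
\item a reformulation of Hamiltonian maximization as a support property of $i$;
\item a volume count for adjoint vectors and a radial projection, which give the lower bounds;
\item a lacunary series that attains the bound from the volume count on a cube;
\item a gluing argument with convex functions, which moves the series to $\M$ without using any additional dimension.
\end{enumerate}

The closest results on manifolds that we know are \cite{PCB} and \cite{KG}. The first defines a Hamiltonian on matrix Lie groups and proves a gradient condition. The second obtains maximization when the dynamics factor through a map that is affine in the control, the control sets are convex and the costs are convex in the control \cite[Theorem 3.2]{KG}. Under frequency constraints, maximization is proved in \cite[Corollary 3.2]{PC} for control-affine systems on $\R^n$ with similar convexity. None of these works gives a lower bound on the number of adjoint variables.

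Step 1 uses the idea of nonlinear supports found in \cite{NRV}. The term $\emb(\M)+1$ is a smooth counterpart of Shashkin's description of minimal Korovkin systems by embeddings in spheres \cite{Sha} (see also \cite{KR,Nem}), and we claim little novelty for it. The main contribution is the term $\lfloor n/\alpha\rfloor+2$, together with the construction attaining both terms at once; we know of no precedent for these. That construction borrows the cyclic reuse of coordinates across scales from Assouad \cite{Ass}, and its last coordinate is modelled on Bony's paraproduct \cite{Bon}. Step 4 contains a simple instance of $C^1$ convex extension, for which see \cite{AM}.

\section{Preliminaries}

Throughout, $\M$ is a connected smooth manifold without boundary, of dimension $n\ge1$. We fix a complete Riemannian metric on it, with distance $\dist$. The tangent and cotangent lifts of a map $f$ at $x$ are written $Tf(x)$ and $T^*f(x)$. For $0<\alpha\le1$, a map is of class $C^{1,\alpha}$ if in charts its derivative is locally H\"older with exponent $\alpha$. We let $C^{1,0}$ mean $C^1$. These classes are closed under composition. The number $\emb(\M)$ is the least $q$ such that $\M$ embeds smoothly in $\R^q$, not necessarily as a closed subset.

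We shall use three elementary devices.
\begin{itemize}[label=$\circ$,leftmargin=*]
\item For a real function $\Phi$ on an open subset of $\R^d$ that is differentiable at $x$, put
\[
D_\Phi(x,x'):=\Phi(x')-\Phi(x)-\ip{\nabla\Phi(x)}{x'-x}.
\]
This is linear in $\Phi$, and non-negative when $\Phi$ is convex. If $\Phi$ is $C^1$ and $\Psi$ is smooth, then
\begin{equation}\label{e:chain}
D_{\Phi\circ\Psi}(x,x')=D_\Phi(\Psi(x),\Psi(x'))+O(|x'-x|^2)\quad\text{as }x'\to x.
\end{equation}
\item Let $y\in\M$, let $Z\subset\M$ be compact, and let $0<\alpha\le1$. An \emph{$\alpha$-gauge} for $(y,Z)$ is a non-negative $\omega\in C^{1,\alpha}(\M)$ with $\omega(y)=0$ and $\omega\ge\dist(y,\cdot)^{1+\alpha}$ on $Z$. One is obtained by joining $\dist(y,\cdot)^{1+\alpha}$ near $y$ to a large constant with a cutoff.
\item Let $\Gamma\subset\R^d$ be closed. Fix a smooth $\varepsilon\ge0$ with zero set $\Gamma$, and an even smooth probability density $\psi$ with compact support. For a continuous map $\Phi$ on $\R^d$, put
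\begin{equation}\label{e:average}
\Phi^\Gamma(x):=\int\Phi(x+\varepsilon(x)w)\,\psi(w)\,dw.
\end{equation}
Then $\Phi^\Gamma=\Phi$ on $\Gamma$, and a change of variables shows that $\Phi^\Gamma$ is smooth off $\Gamma$. If $\Phi$ is $C^1$, then so is $\Phi^\Gamma$. Like every non-negative smooth function, $\varepsilon$ satisfies $\varepsilon(x')=O(|x'-x|^2)$ near each of its zeros $x$.
\end{itemize}

We quote the next three results without proof.

\begin{theorem}[{\cite{Whi}, \cite[Chapter 2]{Hir}}]\label{t:emb}
We have $\emb(\M)\le2n$. In the space of $C^1$ maps between two smooth manifolds, with the strong $C^1$ topology, the embeddings are open and the smooth maps are dense.
\end{theorem}

\begin{theorem}[\cite{Dan}]\label{t:danskin}
Let $K$ be compact, and let $(\Lambda_y)_{y\in K}$ be convex $C^1$ functions on $\R^d$ such that $\Lambda_y(x)$ and $\nabla\Lambda_y(x)$ are continuous in $(y,x)$. If $\max_{y\in K}\Lambda_y(x)$ is attained only at $y_0$, then $\max_{y\in K}\Lambda_y$ is differentiable at $x$, with gradient $\nabla\Lambda_{y_0}(x)$.
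\end{theorem}

A function $\Phi$ is \emph{locally semiconvex} if each point has a neighbourhood on which $\Phi+C|\cdot|^2$ is convex for some $C$. For continuous $\Phi$ this amounts to the local inequality $\Phi(x+w)+\Phi(x-w)-2\Phi(x)\ge-2C|w|^2$. The following properties are standard; see \cite[Chapters 1--3]{CS}.

\begin{lemma}\label{l:semi}
Let $\Phi$ be locally semiconvex.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item $\Phi$ is locally Lipschitz. If it is differentiable everywhere, then it is $C^1$.
\item If $\Psi$ is smooth, then $\Phi\circ\Psi$ is locally semiconvex, with constants that depend on $\Psi$ only through local bounds on $\Psi$ and its first two derivatives. If $\chi\ge0$ is smooth, then $\chi\Phi$ is locally semiconvex.
\item If $\Phi$ has compact support in $\R^d$, then $\Phi+C|\cdot|^2$ is convex for some $C$.
\end{enumerate}
\end{lemma}

\section{Problem setup}

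The problem studied in \cite{ACB} is
\begin{equation}\label{e:problem}
\begin{aligned}
&\text{minimize}&&\sum_{t=0}^{T-1}c_t(x_t,u_t)+c_T(x_T)\\
&\text{subject to}&&
\begin{cases}
x_{t+1}=f_t(x_t,u_t),\quad u_t\in\U_t&\text{for }t=0,\dots,T-1,\\
x_0\text{ given},\quad g_t(x_t)\le0&\text{for }t=1,\dots,T,\\
\sum_{t=0}^{T-1}F_tu_t=0.
\end{cases}
\end{aligned}
\end{equation}
Here $x_t\in\M$ and $\U_t\subset\R^m$. The dynamics $f_t:\M\times\R^m\to\M$, the costs $c_t$ and the vector valued maps $g_t$ are $C^1$, and the matrices $F_t$ encode the frequency constraints. The problem is \emph{of class $C^{1,\alpha}$} if all the $f_t$ and $c_t$ are. It is \emph{basic} if the sets $\U_t$ are compact and there are no state or frequency constraints.

Let $(x^\circ,u^\circ)$ be optimal. Then \cite[Theorem 4.1]{ACB} provides multipliers $\eta\ge0$, $\mu_t\ge0$ and $\lambda$, not all zero and satisfying complementary slackness, and covectors $\zeta_t\in T^*_{x_t^\circ}\M$ with
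\begin{equation}\label{e:adjoint}
\begin{aligned}
\zeta_t&=T_x^*f_t\,\zeta_{t+1}-\eta\,d_xc_t-T^*g_t\,\mu_t\quad\text{for }t=1,\dots,T-1,\\
\zeta_T&=-\eta\,dc_T-T^*g_T\,\mu_T.
\end{aligned}
\end{equation}
All derivatives are evaluated along $(x^\circ,u^\circ)$. The theorem also gives a variational inequality on a local tent of $\U_t$. For convex $\U_t$ and its supporting cone, this reads
\begin{equation}\label{e:vi}
\ip{T_u^*f_t\,\zeta_{t+1}-\eta\,d_uc_t+F_t^\intercal\lambda}{u-u_t^\circ}\le0\quad\text{for all }u\in\U_t.
\end{equation}

To a $C^1$ map $i:\M\to\R^N$ we attach the Hamiltonian
\[
H_t(p,x,u):=\ip{p}{i(f_t(x,u))}-\eta\,c_t(x,u)+\ip{\lambda}{F_tu},\qquad p\in\R^N.
\]
For $\M=\R^n$ and the identity map, this is the usual one. We look for $p_1,\dots,p_T\in\R^N$ satisfying the following conditions:
\begin{enumerate}[label=(H-\roman*),leftmargin=*]
\item\label{h:adj} adjoint dynamics, for $t=1,\dots,T-1$:
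\[
T^*i(x_t^\circ)p_t=d_xH_t(p_{t+1},x_t^\circ,u_t^\circ)-T^*g_t(x_t^\circ)\mu_t;
\]
\item\label{h:tr} transversality:
\[
T^*i(x_T^\circ)p_T=-\eta\,dc_T(x_T^\circ)-T^*g_T(x_T^\circ)\mu_T;
\]
\item\label{h:max} Hamiltonian maximization, for $t=0,\dots,T-1$:
\[
H_t(p_{t+1},x_t^\circ,u_t^\circ)=\max_{u\in\U_t}H_t(p_{t+1},x_t^\circ,u).
\]
\end{enumerate}
Conditions \ref{h:adj} and \ref{h:tr} say exactly that $\zeta_t:=T^*i(x_t^\circ)p_t$ solves \eqref{e:adjoint}. In a basic problem $\mu_t$ and $\lambda$ are absent, so non-triviality forces $\eta>0$, and we normalize $\eta=1$.

\begin{definition}
Let $0\le\alpha\le1$. A $C^1$ map $i:\M\to\R^N$ is \emph{$\alpha$-maximizing} if every optimal trajectory of every basic problem of class $C^{1,\alpha}$ on $\M$, with any $T$ and $m$, admits $p_1,\dots,p_T$ satisfying \ref{h:adj}--\ref{h:max} with $\eta=1$. We write $N_\alpha(\M)$ for the least $N$ for which such a map exists, and put $N_\alpha(\M)=\infty$ if there is none.
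\end{definition}

An $\alpha$-maximizing map is $\beta$-maximizing for every $\beta\in[\alpha,1]$.

\section{Main result}

\begin{theorem}[Number of adjoint variables]\label{t:main}
Let $0<\alpha<1$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item If $i:\M\to\R^N$ is $\alpha$-maximizing, then $N>1+n/\alpha$. If $\M$ is compact, then also $N\ge1+\emb(\M)$.
\item If $N>1+n/\alpha$ and $N\ge1+\emb(\M)$, then there is an $\alpha$-maximizing $C^1$ embedding $\M\to\R^N$.
\end{enumerate}
In particular, for compact $\M$,
\[
N_\alpha(\M)=\max\bigl\{\lfloor n/\alpha\rfloor+2,\ \emb(\M)+1\bigr\}.
\]
\end{theorem}

\begin{corollary}\label{c:main}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item For every $\M$ we have $N_0(\M)=\infty$.
\item For every $\M$ we have $N_\alpha(\M)\le2n+1$ if and only if $\alpha>1/2$. For $0<\alpha\le1/2$ we have $N_\alpha(\M)=\lfloor n/\alpha\rfloor+2$.
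\item If $\M$ is compact, then $N_1(\M)=\emb(\M)+1$, unless $\M$ is diffeomorphic to the standard sphere $S^n$, in which case $N_1(\M)=n+1$.
\end{enumerate}
\end{corollary}

The same maps serve for problems with all three types of constraints, under an additional hypothesis.

\begin{theorem}[State and frequency constraints]\label{t:constr}
Let $0<\alpha\le1$ and let $i$ be $\alpha$-maximizing. Let $(x^\circ,u^\circ)$ be optimal for a problem \eqref{e:problem} of class $C^{1,\alpha}$ with compact convex sets $\U_t$. Suppose that each $f_t(x_t^\circ,\cdot)$ is injective on $\U_t$ and has injective derivative at $u_t^\circ$. If $\eta$, $\lambda$, $(\mu_t)$ and $(\zeta_t)$ satisfy \eqref{e:adjoint} and \eqref{e:vi}, then there are $p_t\in\R^N$ with $T^*i(x_t^\circ)p_t=\zeta_t$ that satisfy \ref{h:adj}--\ref{h:max}.
\end{theorem}

These statements are proved in \S\ref{s:proof}.

\subsection*{Discussion}

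\begin{remark}
Either term in the formula can be the larger one. For the sphere, $N_1(S^2)=3$ and $N_\alpha(S^2)=\lfloor2/\alpha\rfloor+2$ for $0<\alpha<1$. If $n\ge2$ is a power of two, then $\emb(\R P^n)=2n$ \cite[\S11]{MiS}, so $N_\alpha(\R P^n)=2n+1$ for all $\alpha\in(1/2,1]$. Theorem \ref{t:main} also gives $N_\alpha(\R^n)=\lfloor n/\alpha\rfloor+2$ for $0<\alpha<1$. For non-compact $\M$ with $\emb(\M)>\lfloor n/\alpha\rfloor+1$, it gives only upper and lower bounds.
\end{remark}

\begin{remark}
For $0<\alpha<1$ no smooth embedding is $\alpha$-maximizing, in any dimension. Indeed, by \eqref{e:cusp} below, some function $\ip{p}{i}$ has an interior maximum at a point $y$ and decreases from it at least as fast as a positive multiple of $|z-y|^{1+\alpha}$. No $C^2$ function does this. The roughness of our construction is therefore necessary.
\end{remark}

\begin{remark}
Nonlinear dependence on the adjoint variables does not rescue the $C^1$ case if that dependence is regular. Replace $\ip{p}{i(x)}$ by a function $\Pi(p,x)$ that is $C^1$ in $x$, with $d_x\Pi$ Lipschitz in $p$ on compact subsets of $\R^N\times\M$. Suppose that maximization holds for basic problems of class $C^{1,\alpha}$. The test problems in Proposition \ref{p:support} give, for each $y$ in a closed coordinate ball, a vector $p_y$ with $\Pi(p_y,y)-\Pi(p_y,z)\ge|y-z|^{1+\alpha}$ on that ball. Adding the same inequality with $y$ and $z$ exchanged gives $|y-z|^\alpha\le C_l|p_y-p_z|$ whenever $|p_y|,|p_z|\le l$. The ball is thus a countable union of sets of Hausdorff dimension at most $\alpha N$, so $N\ge n/\alpha$.

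Some regularity in $p$ is needed here. On $\R^n$, the functions $\ip{\zeta}{x}-C|x-y|^{1+\alpha}$ provide all the supports used in Step 1, and they have only $2n+1$ parameters $(\zeta,C,y)$.
\end{remark}

\begin{remark}
In the setting of Theorem \ref{t:constr}, maximization for some choice of the $p_t$ over the given $\zeta_t$ is equivalent to \eqref{e:vi}. That theorem changes the form of the PMP, and leaves its set of extremals unchanged. Its injectivity hypothesis cannot simply be dropped. Take $f_t(x,u)=x$, $T=3$, $\U_t=[-1,1]$, stage costs $-u^2$, no terminal cost, and the frequency constraint $u_0+u_1+u_2=0$. The control $(1,-1,0)$ is optimal. Whatever $i$ is, $H_2$ equals $\eta u^2+\lambda u$ plus a constant, and $u=0$ maximizes it only if $\eta=\lambda=0$.
\end{remark}

\section{Proof of the main result}\label{s:proof}

The proof is divided as follows.
\begin{itemize}[leftmargin=*]
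\item Step 1: We characterize $\alpha$-maximizing maps and prove Theorem \ref{t:constr}.
\item Step 2: We prove Theorem \ref{t:main}(a).
\item Step 3: We construct a model on the unit cube.
\item Step 4: We move the model to $\M$, and prove Theorem \ref{t:main}(b) and Corollary \ref{c:main}.
\end{itemize}

\subsection{Step 1}

\begin{proposition}\label{p:support}
Let $0<\alpha\le1$. A $C^1$ map $i:\M\to\R^N$ is $\alpha$-maximizing if and only if it has the following property.
\begin{enumerate}[label=\textup{(S)},leftmargin=*]
\item For every compact $Z\subset\M$, every $y\in Z$ and every $W\in C^{1,\alpha}(\M)$, there is $p\in\R^N$ such that $W+\ip{p}{i}$ attains its maximum over $Z$ at $y$.
\end{enumerate}
\end{proposition}

If $Z$ is a neighbourhood of $y$, then the vector $p$ in (S) satisfies
\begin{equation}\label{e:crit}
T^*i(y)p=-dW(y).
\end{equation}
Since $dW(y)$ is arbitrary, (S) implies that $i$ is an immersion.

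\begin{proof}
Assume (S), and let $(x^\circ,u^\circ)$ be optimal for a basic problem of class $C^{1,\alpha}$. Define $C^{1,\alpha}$ functions by
\[
W_T:=c_T,\qquad W_t(x):=c_t(x,u_t^\circ)+W_{t+1}(f_t(x,u_t^\circ)).
\]
Write $\phi_t:=f_t(x_t^\circ,\cdot)$. Let $p_{t+1}$ be given by (S) for the function $W_{t+1}$, the point $x_{t+1}^\circ$ and a compact neighbourhood of $\phi_t(\U_t)$. By \eqref{e:crit} we have $T^*i(x_t^\circ)p_t=-dW_t(x_t^\circ)$, and the chain rule gives \ref{h:adj} and \ref{h:tr}. Moreover,
\[
H_t(p_{t+1},x_t^\circ,u)=\bigl(W_{t+1}+\ip{p_{t+1}}{i}\bigr)(\phi_t(u))-\bigl(c_t(x_t^\circ,u)+W_{t+1}(\phi_t(u))\bigr).
\]
The first term is maximal over $\U_t$ at $u_t^\circ$, by the choice of $p_{t+1}$. Up to a constant, the subtracted term is the total cost of $u^\circ$ with its $t$th entry replaced by $u$, so it is minimal at $u_t^\circ$. This proves \ref{h:max}.

Conversely, let $i$ be $\alpha$-maximizing, and let $Z$, $y$ and $W$ be given. Identify $T_y\M$ isometrically with $\R^n$, and let $\omega$ be a $1$-gauge for $(y,Z)$. Consider the basic problem with $T=1$, $m=n$ and
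\[
f_0(x,u)=\exp_y(u),\qquad c_1=W+\omega,\qquad c_0(x,u)=|u|^2-c_1(\exp_y(u)),
\]
where $\U_0$ is a closed ball about $0$ of radius greater than $\max_Z\dist(y,\cdot)$. Its total cost is $|u|^2$, so $u=0$ is optimal. Each $z\in Z$ equals $\exp_y(u)$ for some $u$ with $|u|=\dist(y,z)$, by completeness. Hence \ref{h:max} gives
\[
\ip{p_1}{i(z)}+W(z)+\omega(z)-\dist(y,z)^2\le\ip{p_1}{i(y)}+W(y).
\]
As $\omega(z)\ge\dist(y,z)^2$, property (S) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:constr}]
Fix $t$, and put $y:=x_{t+1}^\circ$ and $\phi:=f_t(x_t^\circ,\cdot)$. Choose a smooth $W$ with $dW(y)=-\zeta_{t+1}$, and set
\[
J(u):=W(\phi(u))+\eta\,c_t(x_t^\circ,u)-\ip{\lambda}{F_tu}.
\]
Inequality \eqref{e:vi} says that $dJ(u_t^\circ)(u-u_t^\circ)\ge0$ on $\U_t$. Since $J$ is $C^{1,\alpha}$ and $\U_t$ is compact and convex, $J(u)-J(u_t^\circ)\ge-C|u-u_t^\circ|^{1+\alpha}$ on $\U_t$. The injectivity hypotheses and compactness give $|u-u_t^\circ|\le C'\dist(y,\phi(u))$ on $\U_t$.

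Let $Z$ be a compact neighbourhood of $\phi(\U_t)$. If $\omega$ is a sufficiently large multiple of an $\alpha$-gauge for $(y,Z)$, then $J+\omega\circ\phi$ is minimal over $\U_t$ at $u_t^\circ$. Let $p_{t+1}$ be given by (S) for $W+\omega$. Since $d\omega(y)=0$, equation \eqref{e:crit} gives $T^*i(y)p_{t+1}=\zeta_{t+1}$. Thus \eqref{e:adjoint} yields \ref{h:adj} and \ref{h:tr}. Finally,
\[
H_t(p_{t+1},x_t^\circ,\cdot)=\bigl(W+\omega+\ip{p_{t+1}}{i}\bigr)\circ\phi-(J+\omega\circ\phi)
\]
is maximal over $\U_t$ at $u_t^\circ$.
\end{proof}

\subsection{Step 2}

\begin{proposition}\label{p:volume}
If $0<\alpha<1$ and $i:\M\to\R^N$ is $\alpha$-maximizing, then $N-1>n/\alpha$.
\end{proposition}

\begin{proof}
We work in a closed coordinate ball $B\subset\R^n$. For $y\in B$, apply (S) with $Z=B$ and with $W(z)=|z-y|^{1+\alpha}$ on $B$. The resulting vector is non-zero. Normalizing it, we get a unit vector $p_y$ and a number $\kappa>0$ with
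\begin{equation}\label{e:cusp}
\ip{p_y}{i(y)-i(z)}\ge\kappa|y-z|^{1+\alpha}\quad\text{for all }z\in B.
\end{equation}
For each positive integer $l$, the set of points $y$ that admit such a unit vector with $\kappa=1/l$ is closed. By Baire's theorem, a single $\kappa$ serves all $y$ in some ball $B'\subset B$.

Let $L$ bound the norm of $Ti$ on $B$, and let $\varpi$ be the modulus of continuity of $Ti$ on $B$. Fix $A\ge1$. For $y\in B'$ and $\delta>0$, define
\[
R_y:=\Bigl\{p_y+v+w\ \Big|\ v\in\ran Ti(y),\ |v|\le\tfrac{\kappa}{4L}\delta^\alpha,\ \ w\perp\ran Ti(y),\ |w|\le A\delta^\alpha\Bigr\}.
\]
Suppose that $z\in B'$ and $r:=|y-z|\ge\delta$. For $v$ and $w$ as above,
\[
|\ip{v}{i(y)-i(z)}|\le\tfrac\kappa4r^{1+\alpha},\qquad
|\ip{w}{i(y)-i(z)}|\le A(\delta/r)^\alpha\varpi(r)\,r^{1+\alpha}.
\]
Splitting at $r=\sqrt\delta$ shows that $\sup_{r\ge\delta}(\delta/r)^\alpha\varpi(r)\to0$ as $\delta\to0$. So if $\delta$ is small in terms of $A$, then \eqref{e:cusp} gives $\ip{p}{i(y)-i(z)}>0$ for all $p\in R_y$. By symmetry the opposite inequality holds on $R_z$. Hence $R_y\cap R_z=\varnothing$.

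In the following, the constants $c,C>0$ depend on neither $A$ nor $\delta$. The ball $B'$ contains at least $c\delta^{-n}$ points at mutual distances at least $\delta$. Since $i$ is an immersion, each $R_y$ has volume at least $cA^{N-n}\delta^{\alpha N}$. For small $\delta$, all these sets lie in a shell around the unit sphere of volume at most $CA\delta^\alpha$. Therefore
\[
A^{N-1-n}\,\delta^{\alpha(N-1)-n}\le C/c^2
\]
for every $A\ge1$ and all sufficiently small $\delta$. Letting $\delta\to0$ gives $\alpha(N-1)\ge n$. If equality held, then $N-1-n>0$ because $\alpha<1$, and a large $A$ would give a contradiction.
\end{proof}

\begin{proposition}\label{p:sphere}
If $\M$ is compact, $0<\alpha\le1$ and $i:\M\to\R^N$ is $\alpha$-maximizing, then $\M$ embeds smoothly in $S^{N-1}$.
\end{proposition}

\begin{proof}
Apply (S) with $Z=\M$ and with $W$ a $1$-gauge for $(y,\M)$. This gives $p_y$ with $T^*i(y)p_y=0$ and
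\begin{equation}\label{e:exposed}
\ip{p_y}{i(z)}<\ip{p_y}{i(y)}\quad\text{for all }z\ne y.
\end{equation}
Translate $i$ so that $i(z_1)+i(z_2)=0$ for two distinct points $z_1,z_2$. Then \eqref{e:exposed} gives $\ip{p_y}{i(y)}>0$ for every $y$. Hence $i(y)\notin\ran Ti(y)$, so $i/|i|$ is a $C^1$ immersion into $S^{N-1}$. It is injective, since $i(z)=s\,i(y)$ with $s\ge1$ and $z\ne y$ would contradict \eqref{e:exposed}. It is therefore an embedding, and Theorem \ref{t:emb} provides a smooth one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}\textup{(a)}]
The first assertion is Proposition \ref{p:volume}. It gives $N-1>n$, so the embedding of Proposition \ref{p:sphere} omits a point of $S^{N-1}$. Stereographic projection then embeds $\M$ in $\R^{N-1}$.
\end{proof}

\subsection{Step 3}

In this step $0<\alpha<1$, $K:=[0,1]^n$, and $k$ is an integer with $n+k>n/\alpha$. In particular $k\ge1$.

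\begin{proposition}\label{p:model}
There are a $C^1$ map $\varphi:\R^n\to\R^k$, continuous maps $G:K\to\R$, $\sigma:K\to\R^n$ and $\theta:K\to\R^k$, and a constant $\kappa>0$ such that, for all $y,z\in K$,
\begin{equation}\label{e:model}
G(z)-G(y)-\ip{\sigma(y)}{z-y}-\ip{\theta(y)}{\varphi(z)-\varphi(y)}\ge2\kappa|z-y|^{1+\alpha}.
\end{equation}
\end{proposition}

We superpose rescaled copies of a rounded triangle wave $\tau$, using just one coordinate of $\R^k$ at each scale. Each copy contributes a square $(\tau(s')-\tau(s))^2$, which degenerates at the turning points of $\tau$. A periodic function $P$ repairs this. It does so at the price of an error that a coarser copy will absorb.

\begin{lemma}\label{l:wave}
For $0<\gamma\le1$ there are $C^1$ functions $\tau,P:\R\to\R$ with $|\tau|,|\tau'|,|P|,|P'|\le1$ such that
\[
\mathcal L(s,s'):=\tfrac14(\tau(s')-\tau(s))^2+2\gamma D_P(s,s')-\gamma|D_\tau(s,s')|
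\]
satisfies, for all $s,s'\in\R$ and with $r:=|s'-s|$,
\begin{equation}\label{e:wave}
\mathcal L(s,s')\ge\tfrac1{64}\min\{r^2,\gamma r\}-7\gamma\min\{r^2,r\}.
\end{equation}
\end{lemma}

\begin{proof}
For $|s|\le1$ set
\[
\tau'(s):=\max\{-1,\min\{1,s/\gamma\}\},\qquad P'(s):=\tau'(s)-s.
\]
Extend these by $\tau'(s+2)=-\tau'(s)$ and $P'(s+2)=P'(s)$, and normalize $\tau(1)=P(0)=0$. Both derivatives are Lipschitz, bounded by $1$, and odd on $[-1,1]$. So $\tau$ vanishes at the odd integers and $P$ at the even integers, and $|\tau|,|P|\le1$. The function $V(s):=P(s)+s^2/2$ satisfies $V''=|\tau''|$ almost everywhere. Taylor's formula with integral remainder gives $D_V\ge|D_\tau|$.

If $r\ge1$, then $|D_P|,|D_\tau|\le2r$. Hence $\mathcal L\ge-6\gamma r$, which implies \eqref{e:wave}.

Let $r\le1$, and put $\Delta:=\tau(s')-\tau(s)$. Since $D_P=D_V-r^2/2$, we have $\mathcal L\ge\frac14\Delta^2+\gamma D_V-\gamma r^2$. It is thus enough to show that
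\begin{equation}\label{e:wave2}
\tfrac14\Delta^2+\gamma D_V\ge\tfrac1{64}\min\{r^2,\gamma r\}.
\end{equation}
If $|\tau'(s)|\ge1/2$, then $|\Delta|+D_V\ge|\Delta|+|D_\tau|\ge r/2$. So $|\Delta|\ge r/4$ or $D_V\ge r/4$, and \eqref{e:wave2} holds. If $|\tau'(s)|<1/2$, then $s$ is within $\gamma/2$ of an even integer, so $V''=1/\gamma$ on $[s-\gamma/2,s+\gamma/2]$. In this case
\[
\gamma D_V\ge\int_0^{\min\{r,\gamma/2\}}(r-t)\,dt\ge\tfrac14\min\{r^2,\gamma r\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:model}]
The hypothesis on $k$ says that $n(1-\alpha)/k<\alpha$. Choose $b$ strictly between these two numbers, and put $a:=\alpha-b>0$. Set $\gamma:=2\rho^{-kb}$, where $\rho>1$ is so large that
\begin{equation}\label{e:rho}
\gamma\rho^{n(1-\alpha)}\le10^{-3},\qquad\rho^{-n\alpha}\le10^{-3},\qquad\rho^{-k(1-\alpha)/2}\le\tfrac15.
\end{equation}
The first inequality can be met because $kb>n(1-\alpha)$, and it implies $\gamma\le1$. Take $\tau$ and $P$ from Lemma \ref{l:wave}.

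For $j=0,1,2,\dots$, let $\mathbf e_j$ run cyclically through the standard basis of $\R^n$, and let $\mathbf v_j$ run cyclically through that of $\R^k$. Put $s_j(z):=\rho^j\ip{\mathbf e_j}{z}$ and $\tau_j:=\tau\circ s_j$, and define
\[
\varphi:=\sum_j\rho^{-j(1+a)}\tau_j\mathbf v_j,\qquad\theta:=\sum_j\rho^{-jb}\tau_j\mathbf v_j.
\]
Since $a,b>0$, the map $\varphi$ is $C^1$ and $\theta$ is continuous. Let
\[
w_{jl}:=\rho^{-jb-l(1+a)}\ip{\mathbf v_j}{\mathbf v_l},\qquad w_j:=w_{jj}=\rho^{-j(1+\alpha)},
\]
and define the continuous function
\[
Q:=\tfrac12\sum_jw_j\tau_j^2+\sum_{j<l}w_{jl}\tau_j\tau_l.
\]

Fix $y,z\in K$, and write $\Delta_j:=\tau_j(z)-\tau_j(y)$. We have $\ip{\theta(y)}{\varphi(z)-\varphi(y)}=\sum_{j,l}w_{jl}\tau_j(y)\Delta_l$. All the series converge absolutely, and expanding $Q(z)$ gives
\begin{equation}\label{e:expand}
Q(z)-Q(y)-\ip{\theta(y)}{\varphi(z)-\varphi(y)}
=\tfrac12\sum_jw_j\Delta_j^2+\sum_{j<l}w_{jl}\Delta_j\Delta_l+\sum_j\epsilon_j(y)\Delta_j,
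\end{equation}
where $\epsilon_j:=\sum_{l>j}(w_{jl}-w_{lj})\tau_l$.

For $l>j$, the numbers $w_{jl}$ and $w_{lj}$ vanish unless $l=j+\nu k$ for an integer $\nu\ge1$. In that case
\[
0<w_{jl}<w_{lj}=\rho^{-\nu kb}w_j,\qquad
w_{jl}=\rho^{-\nu k(1+a-b)/2}\sqrt{w_jw_l}\le5^{-\nu}\sqrt{w_jw_l},
\]
by \eqref{e:rho} and $1+a-b\ge1-\alpha$. Summing over $\nu$, and using the Cauchy--Schwarz inequality for the second estimate, we obtain
\begin{equation}\label{e:cross}
|\epsilon_j|\le\gamma w_j,\qquad\Bigl|\sum_{j<l}w_{jl}\Delta_j\Delta_l\Bigr|\le\tfrac14\sum_jw_j\Delta_j^2.
\end{equation}

Now define
\[
G_1(z):=|z|^2+2\gamma\sum_jw_jP(s_j(z)),\qquad G:=Q+G_1,\qquad\sigma:=\nabla G_1+\sum_j\epsilon_j\nabla\tau_j.
\]
As $\sum_jw_j\rho^j<\infty$, the function $G_1$ is $C^1$ and $\sigma$ is continuous. Denote the left side of \eqref{e:model} by $\mathcal D$. Since $\Delta_j-\ip{\nabla\tau_j(y)}{z-y}=D_\tau(s_j(y),s_j(z))$, it follows from \eqref{e:expand}, \eqref{e:cross} and \eqref{e:wave} that
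\[
\mathcal D\ge|z-y|^2+\sum_jw_j\mathcal L(s_j(y),s_j(z))\ge|z-y|^2+\tfrac1{64}\sum_jE_j^+-7\sum_jE_j^-.
\]
Here $r_j:=|s_j(z)-s_j(y)|$ and
\[
E_j^+:=w_j\min\{r_j^2,\gamma r_j\},\qquad E_j^-:=\gamma w_j\min\{r_j^2,r_j\}.
\]
Both series converge, because $w_jr_j\le\rho^{-j\alpha}|z-y|$. From $r_{j+n}=\rho^nr_j$ and \eqref{e:rho} we get
\[
E_{j+n}^-=w_j\min\bigl\{\gamma\rho^{n(1-\alpha)}r_j^2,\ \rho^{-n\alpha}\gamma r_j\bigr\}\le10^{-3}E_j^+.
\]
For the first $n$ terms,
\[
\sum_{j<n}E_j^-\le\gamma\sum_{j<n}\rho^{j(1-\alpha)}\ip{\mathbf e_j}{z-y}^2\le10^{-3}|z-y|^2.
\]
Since $\frac1{64}-\frac7{1000}>\frac1{128}$, we conclude that $\mathcal D\ge\frac1{128}\sum_jE_j^+$.

Finally, let $y\ne z$. Choose $j_0<n$ maximizing $r:=|\ip{\mathbf e_{j_0}}{z-y}|$, so that $|z-y|/\sqrt n\le r\le1$. Let $j$ be the least index congruent to $j_0$ modulo $n$ with $\rho^jr\ge1$. Then $1\le r_j=\rho^jr\le\rho^n$, and so
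\[
E_j^+=\gamma\rho^{-j\alpha}r\ge\gamma\rho^{-n\alpha}r^{1+\alpha}.
\]
This proves \eqref{e:model}.
\end{proof}

\subsection{Step 4}

Let $\alpha$ and $N$ be as in Theorem \ref{t:main}(b). Put $q:=N-1$ and $k:=q-n$, so that Proposition \ref{p:model} applies. We first express that proposition through a function on the ambient space. This will let us add the contributions of different charts without their interfering.

\begin{lemma}\label{l:ambient}
There is a locally semiconvex $C^1$ function $\Phi_1$ on $\R^n\times\R^k$ such that
\begin{equation}\label{e:ambient}
D_{\Phi_1}\bigl((y,\varphi(y)),(z,v)\bigr)\ge\kappa|z-y|^{1+\alpha}\quad\text{for all }y\in K,\ (z,v)\in\R^n\times\R^k.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Gamma:=\{(y,\varphi(y))\mid y\in K\}$. Define the convex function $\Phi_0:=\max_{y\in K}\Lambda_y$, where
\[
\Lambda_y(z,v):=G(y)+\ip{\sigma(y)}{z-y}+\ip{\theta(y)}{v-\varphi(y)}+\kappa|z-y|^{1+\alpha}.
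\]
By \eqref{e:model}, the maximum at $(y,\varphi(y))\in\Gamma$ is attained only by $\Lambda_y$, and its value is $G(y)$. By Theorem \ref{t:danskin}, $\Phi_0$ is differentiable there, with gradient $(\sigma(y),\theta(y))$. The inequality $\Phi_0\ge\Lambda_y$ is then precisely \eqref{e:ambient} for $\Phi_0$.

Put $\Phi_1:=\Phi_0^\Gamma$, as in \eqref{e:average}. By Lemma \ref{l:semi}(ii), it is an average of functions with locally uniform semiconvexity constants, so it is locally semiconvex. Jensen's inequality gives $\Phi_1\ge\Phi_0$. Near $x\in\Gamma$ we have $\Phi_1(x')-\Phi_0(x')=O(\varepsilon(x'))=O(|x'-x|^2)$. So $\Phi_1$ has the same value and gradient as $\Phi_0$ at each point of $\Gamma$, and \eqref{e:ambient} follows. Since $\Phi_1$ is smooth off $\Gamma$, it is differentiable everywhere, and hence $C^1$ by Lemma \ref{l:semi}(i).
\end{proof}

\begin{proposition}\label{p:glue}
There are a $C^1$ embedding $h:\M\to\R^q$ and a convex $C^1$ function $\Phi$ on $\R^q$ with the following properties at every $y\in\M$.
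\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item For each $\zeta\in T_y^*\M$ there are $\pi\in\R^q$ and a function $S$, smooth near $y$, such that $dS(y)=\zeta$ and $\ip{\pi}{h(z)}=S(z)+O(\dist(y,z)^2)$ as $z\to y$.
\item We have $D_\Phi(h(y),h(z))>0$ for all $z\ne y$, and
\[
\liminf_{z\to y}\frac{D_\Phi(h(y),h(z))}{\dist(y,z)^{1+\alpha}}>0.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{The embedding.} Start from a smooth embedding $h_0:\M\to\R^q$. Choose a finite or countable, locally finite family of charts $\xi_j:O_j\to\R^n$, $j\ge1$, such that $\xi_j(O_j)\supset K$ and the cubes $K_j:=\xi_j^{-1}(K)$ cover $\M$. We take the cubes so small that there are linear maps $B_j:\R^k\to\R^q$ with
\begin{equation}\label{e:transverse}
\R^q=\ran Th_0(y)\oplus\ran B_j\quad\text{for all }j\text{ and all }y\in K_j.
\end{equation}
Put $\Sigma_j:=K_1\cup\dots\cup K_{j-1}$ and $Y_j:=K_j\setminus\Sigma_j$. The sets $Y_j$ partition $\M$. Choose smooth functions $\chi_j\ge0$, compactly supported in $O_j$, that vanish on $\Sigma_j$ and are positive on $Y_j$. Let $\bar\varphi:=\varphi^K$, as in \eqref{e:average}. This map is $C^1$, equals $\varphi$ on $K$, and is smooth off $K$. Define
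\[
h_j:=h_{j-1}+\chi_j\,B_j(\bar\varphi\circ\xi_j),\qquad h:=h_0+\sum_j\chi_j\,B_j(\bar\varphi\circ\xi_j).
\]
By Theorem \ref{t:emb} and local finiteness, the embeddings that satisfy \eqref{e:transverse} in place of $h_0$ form an open set in the strong $C^1$ topology. After multiplying each $\chi_j$ by a small positive constant, we may assume that $h$ and all the $h_j$ belong to this set.

Fix $j$, and identify $O_j$ with its image under $\xi_j$. The map $h_{j-1}$ is smooth off $\Sigma_j$, so
\[
\Xi(z,v):=h_{j-1}(z)+\chi_j(z)B_jv
\]
is smooth on $(O_j\setminus\Sigma_j)\times\R^k$. Let $y\in Y_j$. For $l>j$, the function $\chi_l$ is smooth, non-negative and zero at $y$. Only finitely many of these functions are non-zero near $y$. Hence
\begin{equation}\label{e:normalform}
h(z)=\Xi(z,\bar\varphi(z))+O(|z-y|^2)\quad\text{as }z\to y.
\end{equation}

\emph{Property} (i). By \eqref{e:transverse} for $h_{j-1}$, there is $\pi\perp\ran B_j$ with $T^*h_{j-1}(y)\pi=\zeta$. By \eqref{e:normalform}, we may take $S:=\ip{\pi}{h_{j-1}}$.

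\emph{Property} (ii). Let $y_0\in Y_j$. The derivative of $\Xi$ at $(y_0,\varphi(y_0))$ is
\[
(\dot z,\dot v)\longmapsto Th_{j-1}(y_0)\dot z+B_j\bigl(\chi_j(y_0)\dot v+(d\chi_j(y_0)\dot z)\,\varphi(y_0)\bigr).
\]
It is invertible, by \eqref{e:transverse} for $h_{j-1}$ and because $\chi_j(y_0)>0$. Let $\Psi$ be the corresponding smooth local inverse, defined near $h(y_0)=\Xi(y_0,\varphi(y_0))$. Choose a smooth $\chi\ge0$, compactly supported in the domain of $\Psi$ and equal to $1$ near $h(y_0)$. By Lemma \ref{l:semi}, for large $C$,
\[
\Theta:=\chi\cdot(\Phi_1\circ\Psi)+C|\cdot|^2
\]
is a convex $C^1$ function on $\R^q$.

For every $y\in Y_j$ sufficiently close to $y_0$, equation \eqref{e:normalform} gives
\[
\Psi(h(y))=(y,\varphi(y)),\qquad\Psi(h(z))=(z,\bar\varphi(z))+O(|z-y|^2)\quad\text{as }z\to y.
\]
Using \eqref{e:chain}, \eqref{e:ambient} and $\alpha<1$, we obtain
\begin{equation}\label{e:local}
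D_\Theta(h(y),h(z))\ge(\kappa-o(1))\,|z-y|^{1+\alpha}\quad\text{as }z\to y.
\end{equation}
So a single function $\Theta$ serves a relatively open neighbourhood of $y_0$ in $Y_j$.

Countably many such neighbourhoods cover each $Y_j$. There are therefore convex $C^1$ functions $\Theta_1,\Theta_2,\dots$ such that, at each $y\in\M$, one of them satisfies \eqref{e:local} in some chart. Choose $\delta_l>0$ so small that $\delta_l\Theta_l$ has $C^1$ norm at most $2^{-l}$ on the ball of radius $l$ about the origin. Then
\[
\Phi:=|\cdot|^2+\sum_l\delta_l\Theta_l
\]
is convex and $C^1$. Since every summand is convex, $D_\Phi(x,x')\ge|x'-x|^2+\delta_lD_{\Theta_l}(x,x')$ for every $l$. Together with the injectivity of $h$, this proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}\textup{(b)}]
The map $i:=(h,\Phi\circ h)$ is a $C^1$ embedding of $\M$ in $\R^{q+1}=\R^N$. We verify (S). Given $Z$, $y$ and $W$, apply Proposition \ref{p:glue}(i) with $\zeta=-dW(y)$. As $W$ is $C^{1,\alpha}$,
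\[
W(z)-W(y)+\ip{\pi}{h(z)-h(y)}=O(\dist(y,z)^{1+\alpha})\quad\text{as }z\to y.
\]
By Proposition \ref{p:glue}(ii) and the compactness of $Z$, there is $C$ such that the left side is at most $C\,D_\Phi(h(y),h(z))$ for all $z\in Z$. With
\[
p:=\bigl(\pi+C\,\nabla\Phi(h(y)),\,-C\bigr),
\]
this inequality reads $W(z)+\ip{p}{i(z)}\le W(y)+\ip{p}{i(y)}$. By Proposition \ref{p:support}, the map $i$ is $\alpha$-maximizing.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:main}]
For (i), note that $N_0(\M)\ge N_\alpha(\M)>1+n/\alpha$ for every $\alpha\in(0,1)$.

For (ii), recall that $\emb(\M)\le2n$. If $1/2<\alpha<1$, then Theorem \ref{t:main}(b) applies with $N=2n+1$, and the resulting map also serves $\alpha=1$. If $0<\alpha\le1/2$, then $\lfloor n/\alpha\rfloor+2\ge2n+2$, and parts (a) and (b) of that theorem give the same bound.

For (iii), a smooth embedding $h$ and the function $\Phi=|\cdot|^2$ have both properties in Proposition \ref{p:glue} with $\alpha=1$. The preceding proof then shows that $(h,|h|^2)$ is $1$-maximizing, so $N_1(\M)\le\emb(\M)+1$. For the inclusion $S^n\subset\R^{n+1}$, the last coordinate is constant and may be deleted. Conversely, by Proposition \ref{p:sphere}, a $1$-maximizing map into $\R^N$ yields an embedding of $\M$ in $S^{N-1}$. If $N-1=n$, this embedding is a diffeomorphism onto $S^n$. Otherwise $N-1>n$, and stereographic projection gives $\emb(\M)\le N-1$.
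\end{proof}

\end{document}
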